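\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\spow}[2]{\left\lfloor #1\right\rceil^{#2}}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{When Is Profile-Anchored Control Optimal?\\
Exact Conditions and Their Consequences for Fixed-Gain Rejection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Profile-anchored control with exact rejection (PACER), due to S\ae tre and Pedersen, adds a super-twisting loop to a static law built around a velocity profile. It was not derived from a cost, and under an unknown input gain its guarantees are semiglobal and require high gain. We ask when it is optimal, in the sense of Kalman's return-difference inequality, for state-independent loads of rate at most $D$. The super-twisting loop with proportional gain $\mu$ and integral gain $\Gamma\ge D$ is optimal if and only if $\mu^2\ge4(\Gamma+D)$. A sufficiently regular static law whose feedback map depends only on the velocity error is optimal if and only if it passes a two-point test. For the terminal family with exponent $\alpha$, the test reads $\alpha\ge2/3$. PACER is optimal at every gain scaling if and only if both parts are, and their value functions add. For the optimal linear and terminal maps, the unmodified controller with any fixed gains $D<\Gamma\le\mu^2/8$ is then globally stable, in finite time in the terminal case, under every time-varying input gain with a lower bound above $1/2$. For a constant such gain and a sufficiently stiff linear map, we also find, up to equality, the least $\Gamma$ that gives exact rejection along repeatedly replanned profiles. Without optimality, PACER can have unbounded solutions however far its rejection gains are scaled up.
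\end{abstract}

\section{Introduction}

A motion controller is often assembled from two parts: a nominal law that decides how the system should move, and a compensator that removes whatever the model missed. Each part can be analysed alone. Their interconnection is harder, since an error in the input gain turns the output of the first into a disturbance for the second.

The usual remedy is to make the compensator fast. This is also the route taken for the PACER controller of S\ae tre and Pedersen \cite{SP}. Let $q$ be the position relative to the target, let $p:=\dot q$, and consider
\begin{equation}
 \ddot q=b\,(u+w(t)),\qquad |\dot w|\le D,
 \label{eq:plant}
\end{equation}
with an unknown gain $b>0$ and an unknown Lipschitz load $w$ (the perturbation of \cite{SP} is $d=bw$). A velocity profile $f$ and a feedback map $v$ define the static law
\begin{equation}
 k(q,p):=F'(q)+v(q,\sigma),\qquad F:=\tfrac12f^2,\qquad \sigma:=f(q)-p.
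 \label{eq:k}
\end{equation}
With the super-twisting rejection pair and constant gains $\mu,\Gamma>0$, which is the version studied throughout this paper, PACER is
\begin{equation}
 u=k-\nu+\zeta,\qquad \dot\eta=k,\qquad \dot\zeta\in-\Gamma\Sgn(y),
 \qquad y:=p-\eta,\qquad \nu:=\mu\spow{y}{1/2}.
 \label{eq:pacer}
\end{equation}
Here $\spow{x}{a}:=|x|^a\sgn(x)$ and $\Sgn(0):=[-1,1]$. Theorem~2 of \cite{SP} states that, for a locally Lipschitz $k$, the nominal dynamics $\ddot q=k$ are recovered in finite time once $(\mu,\Gamma)$ is scaled to $(\sqrt L\mu,L\Gamma)$, with $L$ large enough for the given compact set of initial states.

Three restrictions appear in \cite{SP}, for unrelated reasons. The construction of the rejection loop only produces gains with $8\Gamma\le\mu^2$. Terminal profiles $f=-\kappa\spow q\alpha$ are only treated for $\alpha\ge2/3$, where their jerk is bounded. And the planner bounds $|F''|$, as a convex substitute for a jerk limit. We ask Kalman's question \cite{Kalman} of this controller: \emph{when is it optimal?} The first two restrictions turn out to be exact conditions for optimality, and the third, with a stiff enough linear map, a sufficient one.

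The reason why optimality matters is easy to see. A feedback is optimal when it does not amplify, in $L_2$, a signal injected at the plant input. In PACER, such a signal passes first through the rejection loop, which turns it into $\dot y=\ddot q-k$, and then through the static loop, which turns $\dot y$ into $\ddot q$. If neither loop amplifies, then, from zero initial errors,
\begin{equation*}
 \|\ddot q\|\le\|\dot y\|\le\|\ddot q-(u+w)\|=|1-1/b|\,\|\ddot q\|
\end{equation*}
for constant $b$. The gain error is thus harmless for $b>1/2$, whichever loop is the faster one. The work lies in deciding when these nonsmooth loops have unit gain, and in turning this into statements about exact rejection. By section, we obtain the following.
\begin{enumerate}
 \item[\ref{sec:so}:] A necessary and sufficient test for optimality of the static law, for maps $v=v(\sigma)$ and mildly regular profiles (Thm.~\ref{thm:static}). It is solved explicitly for linear and terminal maps (Cor.~\ref{cor:families}).
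 \item[\ref{sec:fo}:] The exact condition $\mu^2\ge4(\Gamma+D)$ for the super-twisting loop with $D\le\Gamma$, with an explicit value function (Thm.~\ref{thm:sta}).
 \item[\ref{sec:dyn}:] The exact condition for PACER to be optimal at every scaling (Thm.~\ref{thm:pacer}). For static laws with a strict value function, this gives global stability for any fixed $D<\Gamma\le\mu^2/8$ and any $b(t)\ge\underline b>1/2$ (Thm.~\ref{thm:global}).
 \item[\ref{sec:replan}:] For constant $b>1/2$, $8\Gamma\le\mu^2$ and a stiff enough linear map, exact rejection along bounded plans whenever $\Gamma>D+|1-1/b|\,\bar\jmath$, where $\bar\jmath$ bounds the planned jerk. The recovery time does not depend on the length of the trip or on the number of replans, and the bound on $\Gamma$ is necessary up to equality (Thm.~\ref{thm:replan}).
\end{enumerate}
Section~\ref{sec:example} gives an admissible design for which no $L$ makes PACER globally stable. Related work and limitations are discussed in Section~\ref{sec:disc}.

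\section{Optimal static feedback for second-order systems}\label{sec:so}

We first fix the meaning of optimality. A \emph{loop} is a control system with a scalar input $U$, together with a continuous feedback $K$ that vanishes at the origin. Inputs are measurable and locally bounded. Solutions need not be unique, and all statements concern all of them.

\begin{definition}\label{def:opt}
A loop is \emph{optimal} if every solution starting at the origin satisfies
\begin{equation}
 \int_0^TU^2\,dt\le\int_0^T(U-K)^2\,dt\qquad\text{for all }T\ge0.
 \label{eq:kalman}
\end{equation}
A \emph{value function} is a continuous $S\ge0$ with $S(0)=0$ that is locally absolutely continuous along every solution and satisfies
\begin{equation}
 \dot S=K^2-2KU-\ell,\qquad \ell\ge0,
 \label{eq:HJ}
\end{equation}
almost everywhere. It is \emph{strict} if it is positive definite and radially unbounded, and $\ell+K^2$ is almost everywhere bounded below by a continuous positive definite function of the state.
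\end{definition}

Inequality \eqref{eq:kalman} is the time-domain form of Kalman's return-difference condition \cite{Kalman,MA}. A value function implies it, and gives
\begin{equation*}
 \int_0^\infty(\ell+U^2)\,dt=S(x(0))+\int_0^\infty(U-K)^2\,dt
\end{equation*}
along every solution $x(t)$ that converges to the origin. Hence $U=K$ minimizes the cost on the left among such solutions. In Theorems~\ref{thm:static} and~\ref{thm:sta}, we either exhibit $S$ and $\ell$ or refute \eqref{eq:kalman}, so the two notions agree there.

The \emph{static loop} is $\dot q=p$, $\dot p=U$, with $K=k$ from \eqref{eq:k}. The following restates Definitions~1 and~2 of \cite{SP}.

\begin{definition}\label{def:adm}
A profile $f$ is admissible if it is continuous, $qf(q)<0$ for $q\ne0$, and $F$ is $\mathcal C^1$. Put $\phi(q):=-k(q,0)$, $\psi(q,p):=k(q,0)-k(q,p)$ and $\Phi(q):=\int_0^q\phi$. The pair $(f,v)$ is admissible if, in addition, $v$ is continuous, $v(q,0)=0$, $q\phi(q)>0$ for $q\neq0$, $p\psi(q,p)>0$ for $p\neq0$, and $\Phi$ is radially unbounded.
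\end{definition}

We use one result from \cite[Thm.~1]{SP}: for an admissible pair, the origin of $\ddot q=k(q,\dot q)$ is globally asymptotically stable. Optimality is decided by the function
\begin{equation}
 \Lambda(q,p):=k^2-2f'pk+2F''p^2=(k-f'p)^2+(2F''-f'^2)\,p^2.
 \label{eq:Lambda}
\end{equation}

\begin{theorem}\label{thm:static}
Let $(f,v)$ be admissible with $v=v(\sigma)$. Let $f$ and $F'$ be locally absolutely continuous, with $F'$ locally Lipschitz away from zero. The static loop is optimal if and only if, for almost every $q$,
\begin{equation}
 \frac{\Lambda(q,p_+)}{p_+}\ge\frac{\Lambda(q,p_-)}{p_-}\qquad\text{whenever }p_-<0<p_+.
 \label{eq:test}
\end{equation}
In that case there is a locally integrable $m$, locally bounded away from zero, with $\Lambda(q,p)\ge2m(q)p$ for almost all $q$ and all $p$. For every such $m$,
\begin{equation}
 S_1(q,p):=2\int_0^\sigma v(s)\,ds+2F'(q)\sigma+2\int_0^q(m-F''f)\,ds
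 \label{eq:S1}
\end{equation}
is a positive definite value function, with running cost $\ell_1=\Lambda-2mp$.
\end{theorem}

\begin{proof}
We i) obtain \eqref{eq:test} from small rectangular cycles in the phase plane, and ii) verify \eqref{eq:S1}.

i) In an optimal loop, the integral of $k^2-2kU$ over any closed cycle is nonnegative. Otherwise we could steer from the origin to the cycle and repeat it until \eqref{eq:kalman} fails. Cruise at $p_+$ from $q_0$ to $q_1>q_0$, brake to $p_-$ with $U=-M$, cruise back, and accelerate to $(q_0,p_+)$ with $U=M$. Letting $M\to\infty$ gives
\begin{equation*}
 \int_{q_0}^{q_1}\Bigl[\frac{k(q,p_+)^2}{p_+}-\frac{k(q,p_-)^2}{p_-}\Bigr]dq+2G(q_1)-2G(q_0)\ge0,
\end{equation*}
where
\begin{equation*}
 G(q):=\int_{p_-}^{p_+}k(q,s)\,ds=F'(q)(p_+-p_-)+\int_{f(q)-p_+}^{f(q)-p_-}v(s)\,ds.
\end{equation*}
The profile is $\mathcal C^1$ away from zero. So at any $q_0\ne0$ where $F''$ exists, $G'=F''(p_+-p_-)+f'\,[k(q_0,p_-)-k(q_0,p_+)]$. Dividing by $q_1-q_0$ and letting $q_1\to q_0$ yields \eqref{eq:test}.

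ii) Under \eqref{eq:test}, $m(q):=\frac12\inf_{p>0}\Lambda(q,p)/p$ is measurable and satisfies $\Lambda\ge2mp$. It lies between $-\frac12\Lambda(q,-1)$ and $\frac12\Lambda(q,1)$, and so has the stated regularity. For any such $m$,
\begin{equation*}
 \partial_pS_1=-2k,\qquad \partial_qS_1=2(kf'-F''p+m),
\end{equation*}
which gives \eqref{eq:HJ} with $\ell_1=k^2-p\,\partial_qS_1=\Lambda-2mp$.

To justify the chain rule, note that $S_1$ is locally Lipschitz where $q\ne0$, and that $t\mapsto q(t)$ is a local $\mathcal C^1$ diffeomorphism where $p\neq0$. Also, $p=0$ at almost every time at which $q(t)$ lies in a given null set, and there we read $\ell_1=k^2$. The integrated form of \eqref{eq:HJ} therefore holds on each maximal interval on which $(q,p)\ne0$, up to its endpoints by continuity and monotone convergence. At the origin, $S_1$, $k$ and $\ell_1$ vanish, so summing over these intervals gives it on any time interval.

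Finally, take $U=k$. The state tends to zero, so $S_1=\int_0^\infty(\ell_1+k^2)\,dt\ge0$ at the initial state. If this vanishes, then $\ddot q\equiv0$, and a convergent such solution is identically zero.
\end{proof}

The test can be solved for the two main families of \cite{SP}.

\begin{corollary}\label{cor:families}
Under the hypotheses of Theorem~\ref{thm:static}, the following hold.
\begin{enumerate}[label=\alph*)]
 \item For $v(\sigma)=\beta\sigma$, the static loop is optimal if and only if
 \begin{equation}
  \beta^2+2\beta f'+2F''\ge0\quad\text{almost everywhere}.
  \label{eq:lin}
 \end{equation}
 This holds whenever $|F''|\le\bar\kappa$ on $\R$ and $\beta\ge(1+\sqrt3)\sqrt{\bar\kappa}$.
 \item For the terminal pair $f(q)=-\kappa\spow q\alpha$, $v(\sigma)=\beta\spow\sigma{(2\alpha-1)/\alpha}$, with $\alpha\in(\frac12,1)$ and $\beta>\alpha\kappa^{1/\alpha}$, the static loop is optimal if and only if $\alpha\ge\frac23$.
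\end{enumerate}
In both families, an optimal loop has a strict value function.
\end{corollary}

\begin{proof}
a) Here $k=-\phi-\beta p$ with $\phi=-F'-\beta f$, and
\begin{equation*}
 \Lambda=\phi^2+2(\beta+f')\phi\,p+(\beta^2+2\beta f'+2F'')p^2.
\end{equation*}
Letting $p_\pm\to\pm\infty$ in \eqref{eq:test} gives \eqref{eq:lin}. Conversely, under \eqref{eq:lin}, take $m=(\beta+f')\phi$. Then $\ell_1\ge\phi^2$ and $S_1=\beta p^2+2\phi p+2\beta\Phi$. Condition \eqref{eq:lin} says $2\phi'\le\beta^2$, which integrates to $\phi^2\le\beta^2\Phi$. Thus $S_1\ge k^2/\beta+\beta\Phi$ is radially unbounded. Since $k^2+\phi^2$ is positive definite, $S_1$ is strict.

If $|F''|\le\bar\kappa$, then $0\le F(q)+F'(q)s+\frac12\bar\kappa s^2$ for all $s$. This gives Glaeser's inequality \cite{Glaeser}, $F'^2\le2\bar\kappa F$, that is,
\begin{equation}
 |f'|\le\sqrt{\bar\kappa}.
 \label{eq:glaeser}
\end{equation}
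So \eqref{eq:lin} follows from $\beta^2-2\beta\sqrt{\bar\kappa}-2\bar\kappa\ge0$.

b) Now $2F''-f'^2=\alpha(3\alpha-2)\kappa^2|q|^{2\alpha-2}$. The square in \eqref{eq:Lambda} is that of $v(\sigma)+f'\sigma$, and for $q\neq0$ it vanishes at $\sigma=\pm\sigma_*$, where
\begin{equation*}
 \sigma_*=\Bigl(\frac{\beta}{\alpha\kappa}\Bigr)^{\alpha/(1-\alpha)}|q|^\alpha>|f(q)|.
\end{equation*}
The inequality is equivalent to $\beta>\alpha\kappa^{1/\alpha}$. The velocities $p_\pm=f\pm\sigma_*$ therefore have opposite signs. For $\alpha<\frac23$, $\Lambda$ is negative at both, and \eqref{eq:test} fails.

For $\alpha\ge\frac23$ we have $\Lambda\ge0$ and take $m=0$. Under $(q,p)\mapsto(\lambda q,\lambda^\alpha p)$, the positive definite function $S_1$ is homogeneous of degree $3\alpha-1$, hence radially unbounded. Moreover, $k^2+\ell_1\ge\frac13(k^2+f'^2p^2)$. The right-hand side has degree $4\alpha-2$. It has a positive lower bound on $\{S_1=1,\ q\neq0\}$, because $|f'|$ and $k^2+p^2$ do. Crossings of $q=0$ with $p\ne0$ are isolated in time, so for some $c>0$,
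\begin{equation}
 k^2+\ell_1\ge cS_1^{\vartheta},\qquad \vartheta:=\frac{4\alpha-2}{3\alpha-1}\in[\tfrac23,1),
 \label{eq:term}
\end{equation}
almost everywhere along solutions.
\end{proof}

Two further cases can be read off \eqref{eq:Lambda}. If $|f|^{3/2}$ is convex, then $2F''\ge f'^2$, and \emph{every} admissible map $v(\sigma)$ is optimal. If $v$ is bounded, then letting $p_\pm\to\pm\infty$ shows that optimality forces $F$ to be convex. A speed-limited profile with a saturating map $v(\sigma)$ is thus never optimal, although it can be optimal with a linear one.

\section{Optimal dynamic feedback for first-order systems}\label{sec:fo}

Let $z:=\zeta+w$ be the part of the load that the integrator has not cancelled. The \emph{rejection loop} is
\begin{equation}
 \dot y=U,\qquad \dot z\in-\Gamma\Sgn(y)+[-D,D],\qquad K=r:=z-\nu.
 \label{eq:rej}
\end{equation}
Closing it with $U=r$ gives the perturbed super-twisting algorithm \cite{Levant93}.

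\begin{theorem}\label{thm:sta}
Let $0\le D\le\Gamma$. The loop \eqref{eq:rej} is optimal if and only if
\begin{equation}
 \mu^2\ge4(\Gamma+D).
 \label{eq:gain}
\end{equation}
In that case
\begin{equation}
 S_2(y,z):=\tfrac43\mu|y|^{3/2}-2yz+\frac{4}{3\mu^2}|z|^3
 \label{eq:S2}
\end{equation}
is a value function, with running cost $\ell_2=r^2-\dot z\,\partial_zS_2$. It lies between two positive multiples of $|\nu|^3+|z|^3$. If $D<\Gamma\le\mu^2/8$, then moreover $\ell_2\ge c(\nu^2+z^2)$ for some $c>0$.
\end{theorem}

\begin{proof}
We 1) write $\ell_2$ as a convex combination of nonnegative terms, and 2) construct a cycle that violates \eqref{eq:kalman} when \eqref{eq:gain} fails.

1) We have $S_2=\frac{2}{3\mu^2}\bigl(2|\nu|^3-3\nu|\nu|z+2|z|^3\bigr)$. Since $3\nu^2|z|\le2|\nu|^3+|z|^3$, it is positive for $z\ne0$, and it is clearly positive for $z=0\neq\nu$. Homogeneity gives the two-sided bound. The function is $\mathcal C^1$, with
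\begin{equation*}
 \partial_yS_2=-2r,\qquad \partial_zS_2=\frac4{\mu^2}\bigl(z|z|-\tfrac12\nu|\nu|\bigr),
\end{equation*}
so the identity in \eqref{eq:HJ} holds with the stated $\ell_2$.

It remains to check the sign. Put $\lambda_\pm:=4(\Gamma\pm D)/\mu^2\in[0,1]$. At $y=0$, $\ell_2\ge(1-\lambda_+)z^2$. For $y>0$, we have $\lambda:=-4\dot z/\mu^2\in[\lambda_-,\lambda_+]$ and
\begin{equation*}
 \ell_2=(1-\lambda)r^2+\lambda Q,\qquad
 Q:=r^2+z|z|-\tfrac12\nu^2=
 \begin{cases}
  \frac12(\nu-2z)^2,&z\ge0,\\[2pt]
  \frac12\nu^2+2\nu|z|,&z<0.
 \end{cases}
\end{equation*}
The case $y<0$ is symmetric, so $\ell_2\ge0$. If $D<\Gamma\le\mu^2/8$, then $0<\lambda_-\le\lambda_+<1$. On $\{\nu\ge0\}$, the function $r^2+Q$ is continuous, homogeneous of degree two and zero only at the origin. This gives the strict bound.

2) Along any solution that starts and ends at the origin, integration by parts gives
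\begin{equation*}
 \int(r^2-2rU)\,dt=\int(r^2+2y\dot z)\,dt.
\end{equation*}
Let $h:=\Gamma+D$. First hold $y=0$ while $z$ rises from $0$ to $1$ at rate $h$. Then let $\dot z=-h$, raise $y$ rapidly until $\nu=2z$, and keep $\nu=2z$ until the origin is reached. The integrand on the right is bounded, so the rapid phase contributes nothing in the limit. The integral tends to
\begin{equation*}
 \frac1{3h}+\frac1{3h}\Bigl(1-\frac{8h}{\mu^2}\Bigr)=\frac2{3h}\Bigl(1-\frac{4h}{\mu^2}\Bigr),
\end{equation*}
which is negative if \eqref{eq:gain} fails.
\end{proof}

The cycle does not rely on the set-valued sign, since a small negative $y$ serves equally well in its first phase. Note also that $\ell_2$ depends on the load rate through $\dot z$, whereas $S_2$ depends on neither the load rate nor $\Gamma$.

The construction in \cite{SP} gives $\Gamma=\kappa_{\rm e}(\mu-\kappa_{\rm e})/2$ with $0<\kappa_{\rm e}<\mu$, and so produces precisely the gains with $8\Gamma\le\mu^2$. This is presented there as a drawback. By Theorem~\ref{thm:sta}, these are \emph{exactly} the gains that are optimal for every load rate $D<\Gamma$. The customary tuning $(\mu,\Gamma)=(1.5\sqrt D,1.1D)$ \cite{Levant98} is stable \cite{SH}, but it is not optimal.

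\section{Optimal dynamic feedback for second-order systems}\label{sec:dyn}

\subsection{Addition of the value functions}

Opening \eqref{eq:plant}--\eqref{eq:pacer} at the acceleration gives the \emph{PACER loop}
\begin{equation}
 \dot q=p,\quad \dot p=U,\quad \dot y=U-k,\quad \dot z\in-\Gamma\Sgn(y)+[-D,D],\qquad K=k+r.
 \label{eq:loop}
\end{equation}
Its feedback is the net input $K=u+w$, and the plant closes it with $U=bK$. \emph{Scaling by $L$} means replacing $(\mu,\Gamma,D)$ by $(\sqrt L\mu,L\Gamma,LD)$. We can now answer the question in the title.

\begin{theorem}[Optimality of PACER]\label{thm:pacer}
Let $(f,v)$ be admissible and $0\le D\le\Gamma$. The loop \eqref{eq:loop} is optimal for every scaling $L>0$ if and only if the static loop is optimal and $\mu^2\ge4(\Gamma+D)$. If this inequality holds and $S_1$ is a value function of the static loop, then
\begin{equation*}
 S:=S_1(q,p)+S_2(y,z)
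\end{equation*}
is a value function of \eqref{eq:loop}, with running cost $\ell_1+\ell_2$.
\end{theorem}

\begin{proof}
We i) compose the two loops, and ii) isolate each of them by a limit in $L$.

i) Along \eqref{eq:loop}, $(q,p)$ solves the static loop with input $U$, and $(y,z)$ solves \eqref{eq:rej} with input $U-k$. If both are optimal, then from the origin
\begin{equation*}
 \|U\|\le\|U-k\|\le\|U-k-r\|\qquad\text{in }L_2(0,T).
\end{equation*}
Condition \eqref{eq:gain} is invariant under scaling, which proves sufficiency. For the value functions,
\begin{equation*}
 \dot S+\ell_1+\ell_2=k^2-2kU+r^2-2r(U-k)=K^2-2KU.
\end{equation*}

ii) Suppose that \eqref{eq:loop} is optimal for every $L$. Extend any solution of the static loop from the origin by $y(t)=\int_0^t(U-k)\,ds$ and $z(t)=-L\Gamma\int_0^t\sgn(y)\,ds$. As $L\to0$, $r\to0$ uniformly on $[0,T]$, and \eqref{eq:kalman} becomes the inequality for the static loop.

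Next, take any solution $(y,z)$ of \eqref{eq:rej} from the origin on $[0,T]$. Then $y_L(t):=y(\sqrt Lt)$ and $z_L(t):=\sqrt Lz(\sqrt Lt)$ solve the scaled loop on $[0,T/\sqrt L]$, with feedback $\sqrt L\,r(\sqrt Lt)$. Let $(q,p)$ solve $\dot q=p$, $\dot p=k+\dot y_L$ from the origin. Since $p=y_L+\int k$ and $k$ is continuous, such a solution exists on this interval for large $L$ and is bounded uniformly in $L$. Hence $U=\dot y_L+O(1)$ and $U-K=\sqrt L\,(\dot y-r)(\sqrt Lt)$. Dividing \eqref{eq:kalman} by $\sqrt L$ and letting $L\to\infty$ gives $\int_0^T\dot y^2\le\int_0^T(\dot y-r)^2$. So \eqref{eq:rej} is optimal, and Theorem~\ref{thm:sta} gives \eqref{eq:gain}.
\end{proof}

\subsection{Global exact rejection}

The sum $S_1+S_2$ needs no weights, no cross term and no separation of time scales. The high-gain requirement can therefore be dropped. For constant $b$ we write $\theta:=1-1/b$.

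\begin{theorem}\label{thm:global}
Let $(f,v)$ be admissible, and let the static loop have a strict value function, as in Corollary~\ref{cor:families}. Let $D<\Gamma\le\mu^2/8$. Let $b(t)\ge\underline b>\frac12$ be measurable and locally bounded. Then, for \eqref{eq:plant} under \eqref{eq:pacer}:
\begin{enumerate}[label=\roman*)]
 \item the origin of $(q,p,y,\zeta+w)$ is uniformly globally asymptotically stable;
 \item for the terminal pair with $\alpha\in[\frac23,1)$, it is globally finite-time stable;
 \item if $b$ is constant and $k$ is locally Lipschitz, every solution satisfies $y=0$ and $\ddot q=k(q,\dot q)$ after a finite time.
\end{enumerate}
\end{theorem}

\begin{proof}
i) Set $U=bK$ in Theorem~\ref{thm:pacer}. Using $\ell_2\ge c(\nu^2+z^2)$ and $k^2\le3(K^2+\nu^2+z^2)$,
\begin{equation*}
 \dot S=-(2b-1)K^2-\ell_1-\ell_2\le-c_1\,(k^2+\ell_1+\nu^2+z^2),
\end{equation*}
where $c_1>0$ depends only on $(\underline b,\mu,\Gamma,D)$. Thus $S$ is a radially unbounded strict Lyapunov function.

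ii) By \eqref{eq:term}, $\dot S\le-c_2(S_1^\vartheta+S_2^{2/3})$. As $\frac23\le\vartheta<1$, this gives $\dot S\le-c_3S^\vartheta$ on each sublevel set of $S$.

iii) Put $\tilde z:=\zeta+w+\theta k$. Substituting \eqref{eq:pacer} in \eqref{eq:plant} gives
\begin{equation}
 \dot y=b(\tilde z-\nu),\qquad \dot{\tilde z}\in-\Gamma\Sgn(y)+\dot w+\theta\dot k.
 \label{eq:lumped}
\end{equation}
By i), $p$ and $\ddot q=bK$ tend to zero, and $|\dot k|\le C(|p|+|\ddot q|)$ almost everywhere. So eventually $|\dot w+\theta\dot k|\le D''$ for some $D''<\Gamma$. From then on $(y,\tilde z)$ solves \eqref{eq:rej} with $D''$ in place of $D$, and Theorem~\ref{thm:sta} gives
\begin{equation}
 \tfrac{d}{dt}S_2(y,\tilde z)=-(2b-1)(\tilde z-\nu)^2-\ell_2\le-c_4S_2(y,\tilde z)^{2/3}.
 \label{eq:ft}
\end{equation}
Hence $y$ vanishes identically after a finite time, and with it $\dot y=\ddot q-k$.
\end{proof}

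The gains in Theorem~\ref{thm:global} depend on neither the initial state nor an upper bound on $b$. Any known positive lower bound on $b$ can be brought above $\frac12$ by rescaling the input. For the pure terminal pair, part ii) gives finite-time arrival from every initial state of plant and controller. In \cite[Prop.~3]{SP}, arrival requires a constant $b$, a large $L$, a start with $|\dot q|\le|f(q)|$, and a particular initialization.

\section{Profile replanning with the least integral gain}\label{sec:replan}

With $\Gamma$ barely above $D$, Theorem~\ref{thm:global} may deliver exact rejection only near the target. In motion control one wants it during the trip. We now determine how large $\Gamma$ must be for this, by applying the same addition of value functions transversally to the profile.

Fix $\bar a,\bar\kappa,\bar\jmath>0$. A \emph{plan} is an admissible profile with $F'$ Lipschitz and
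\begin{equation}
 |F'|\le\bar a,\qquad |F''|\le\bar\kappa,\qquad |F''f|\le\bar\jmath\qquad\text{almost everywhere on }\R.
 \label{eq:plan}
\end{equation}
Here $F''f$ is the jerk along the profile. The convex planner of \cite{SP} enforces these bounds on its planning interval, with $\bar\jmath=\bar\kappa\max|f|$. In a \emph{replan}, the plan and possibly the target are replaced in such a way that $f$ and $F'$ keep their values at the current position, while $\eta$ and $\zeta$ are carried over. We allow any finite number of replans in each bounded time interval, with no dwell time.

For the active plan, the distance from exact following is measured by
\begin{equation*}
 \hat z:=\zeta+w+\theta F'(q),\qquad N:=(\sigma^2+\nu^2+\hat z^2)^{1/2},\qquad W:=\beta\sigma^2+S_2(y,\hat z).
\end{equation*}

\begin{theorem}\label{thm:replan}
Let $b>\frac12$ be constant, $v(\sigma)=\beta\sigma$ with $\beta>0$, and $8\Gamma\le\mu^2$. Suppose that
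\begin{subequations}
\begin{align}
 \Gamma&>D+|\theta|\,\bar\jmath,\label{eq:G1}\\
 \beta^2-2\beta\sqrt{\bar\kappa}&>\frac{(b-1)^2}{2b-1}\Bigl(\frac{4\bar a\bar\kappa}{\pi\bar\jmath}\Bigr)^2.\label{eq:G2}
\end{align}
\end{subequations}
Then there are a class-$\mathcal K$ function $\varrho$ and a nondecreasing function $T$, depending only on the constants above, such that the following hold for every sequence of plans and replans, every solution and every $t_0$.
\begin{enumerate}[label=\roman*)]
 \item For all $t\ge t_0$, $\beta\sigma(t)^2\le W(t_0)$ and $N(t)\le\varrho(N(t_0))$.
 \item For all $t\ge t_0+T(N(t_0))$, $y=0$ and $\ddot q=k$, and $|\sigma|$ decays exponentially at rate at least $\beta-\sqrt{\bar\kappa}$.
 \item Suppose that after this time one switches to a plan through the current state as in \cite[Prop.~4]{SP}, with the new $f$ equal to $\dot q$ and the new $F'$ equal to the old $k$. Then $\dot q=f(q)$ from the switch on, through all later replans.
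\end{enumerate}
Conversely, for any $\beta$ and $\mu$, following a stretch of a profile exactly under all loads with $|\dot w|\le D$ requires $\Gamma\ge D+|\theta|\esssup|F''f|$, the supremum being taken over that stretch.
\end{theorem}

\begin{proof}
Off the profile, $F'(q(t))$ may vary faster than $\bar\jmath$, and then the integrator need not keep up with $\theta F'$. We therefore 1) split $F'$ into a rate-limited signal and a remainder, 2) absorb the remainder in the value functions, 3) deduce i), and 4) obtain exact rejection. Constants denoted $c$ or $C$ depend only on the data of the theorem.

Put $A(t):=F'(q(t))$ and $\tilde a:=\ddot q-A$. Both $A$ and $\sigma$ are continuous at replans. By \eqref{eq:glaeser} the closed loop has linear growth, so solutions exist for all time. Setting $f'$ and $F''$ to zero where they are undefined or violate their bounds, we have almost everywhere
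\begin{equation}
 \dot A=F''f-F''\sigma,\qquad \dot\sigma=-f'\sigma-\tilde a,\qquad \dot y=\tilde a-\beta\sigma.
 \label{eq:transverse}
\end{equation}

1) For the analysis only, let $\chi$ solve $\dot\chi\in\bar\jmath\,\Sgn(A-\chi)$ with $\chi(t_0)=A(t_0)$, and put $e:=A-\chi$. Since $|A|\le\bar a$, also $|\chi|\le\bar a$.

Consider a maximal interval $(t_1,t_2)$ on which $e\ne0$. There $\chi$ moves in one direction at speed $\bar\jmath$, so $t_2-t_1\le T_0:=2\bar a/\bar\jmath$. By \eqref{eq:plan} and \eqref{eq:transverse}, $\frac d{dt}|e|\le\bar\kappa|\sigma|$ on it, and $e(t_1)=0$. Hence $|e(t)|\le\bar\kappa\int_{t_1}^t|\sigma|\,ds$. The integration operator on $L_2(0,T_0)$ has norm $2T_0/\pi$ (Wirtinger's inequality). Summing over the intervals, and using Cauchy--Schwarz for the pointwise bound, we get for all $t\ge t_0$
\begin{equation}
 \int_{t_0}^te^2\,ds\le\Bigl(\frac{4\bar a\bar\kappa}{\pi\bar\jmath}\Bigr)^2\int_{t_0}^t\sigma^2\,ds,
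 \qquad e(t)^2\le\bar\kappa^2T_0\int_{t_0}^t\sigma^2\,ds.
 \label{eq:e}
\end{equation}

2) In this proof let $z:=\zeta+w+\theta\chi=\hat z-\theta e$ and $r:=z-\nu$. Then $(y,z)$ solves \eqref{eq:rej} with the rate bound $D':=D+|\theta|\bar\jmath<\Gamma$. The plant equation reads $\ddot q/b=k-\nu+\zeta+w$, so
\begin{equation*}
 \dot y-r=\theta(\ddot q-\chi)=\theta(\tilde a+e).
\end{equation*}
Theorem~\ref{thm:sta} and \eqref{eq:transverse} now give
\begin{align*}
 \tfrac d{dt}S_2(y,z)&\le\theta^2(\tilde a+e)^2-\dot y^2-c(\nu^2+z^2),\\
 \tfrac d{dt}\beta\sigma^2&=\dot y^2-\tilde a^2-(\beta^2+2\beta f')\sigma^2.
\end{align*}
The terms $\dot y^2$ cancel in the sum. Since $|\theta|<1$, maximizing over $\tilde a$ gives
\begin{equation*}
 \theta^2(\tilde a+e)^2-\tilde a^2\le\frac{\theta^2}{1-\theta^2}\,e^2=\frac{(b-1)^2}{2b-1}\,e^2.
\end{equation*}
Integrating, and using \eqref{eq:glaeser}, \eqref{eq:e} and \eqref{eq:G2}, we obtain
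\begin{equation}
 \beta\sigma(t)^2+S_2(y(t),z(t))+c\int_{t_0}^t(\sigma^2+\nu^2+z^2)\,ds\le W(t_0).
 \label{eq:energy}
\end{equation}

3) The first bound in i) is contained in \eqref{eq:energy}. Since $\hat z=z+\theta e$, \eqref{eq:e} and \eqref{eq:energy} also give
\begin{equation}
 N(t)^2\le C\bigl(W(t_0)+W(t_0)^{2/3}\bigr),\qquad \int_{t_0}^\infty N^2\,dt\le CW(t_0).
 \label{eq:N}
\end{equation}
As $W\le C(N^2+N^3)$, the first of these proves i). The time $t_0$ was arbitrary, so i) can be applied from any later time as well.

4) We have $k=A+\beta\sigma$, $\dot\sigma=-(\beta+f')\sigma-\dot y$ and $\dot y=b(\hat z+\theta\beta\sigma-\nu)$. With \eqref{eq:transverse}, this gives $|\dot k|\le\bar\jmath+CN$. Fix $D''\in(D',\Gamma)$, and choose $\epsilon>0$ such that $N\le\varrho(\epsilon)$ implies $|\dot w+\theta\dot k|\le D''$.

By the integral bound in \eqref{eq:N}, $N\le\epsilon$ at some time in $[t_0,t_0+1+CW(t_0)/\epsilon^2]$. By i), $N\le\varrho(\epsilon)$ from then on. Now \eqref{eq:lumped} and \eqref{eq:ft} apply to $\tilde z=\hat z+\theta\beta\sigma$, which is continuous at replans. Hence $(y,\tilde z)$ reaches zero within a further time that depends only on the data, and stays there. Then $\ddot q=k$ and $\dot\sigma=-(\beta+f')\sigma$, which proves ii). Immediately after the switch in iii), $\sigma=y=0$ and $\hat z=\tilde z=0$. So $N=0$, and i) keeps it there.

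For the converse, $\dot q=f(q)$ on an interval implies $\ddot q=F'=k$, so $y$ is constant. By \eqref{eq:lumped}, $\zeta+w+\theta F'$ is then constant, and thus $|\dot w+\theta F''f|\le\Gamma$ almost everywhere. Take $\dot w=D$ and $\dot w=-D$.
\end{proof}

In terms of $d=bw$, condition \eqref{eq:G1} reads $b\Gamma>\sup|\dot d|+|b-1|\,\bar\jmath$. For $b\ge1$ it is implied by the tuning rule that \cite{SP} offers as a starting value, to be increased as needed. Under the hypotheses of Theorem~\ref{thm:replan}, no increase is needed, whatever the initial state.

\begin{remark}
The conditions are mild for the elevator data of \cite[Sec.~6]{SP}. With friction neglected, $b\in[1,602/442]$, $|\theta|\le0.266$ and $D\le1.88$. For plans that obey the limits $(\bar a,\bar\kappa,\bar\jmath)=(0.8,1,1)$ everywhere, the right-hand side of \eqref{eq:G2} is below $0.08$. Theorem~\ref{thm:replan} thus applies to the linear map with $\beta=3$ and to $(\mu,\Gamma)=(3\sqrt L,L)$ for every $L\ge2.15$ and every passenger mass.
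\end{remark}

\section{Example: Divergence at every rejection gain}\label{sec:example}

One might suspect that PACER is always globally stable for large $L$, with optimality merely shortening the proof. It is not. Take the linear profile $f(q)=-q$ and
\begin{equation}
 k=-q-\psi,\qquad \psi:=2ph+(1-h)\tanh p,\qquad h:=\max\{0,1-|q+p|\}.
 \label{eq:bad}
\end{equation}
This is a unit spring that is strongly damped in a strip around the profile and weakly damped elsewhere. On $p=-q$ we have $k=q=F'$. Also $\phi(q)=q$, and $p\psi>0$ for $p\ne0$. So $v(q,s):=k(q,-q-s)-q$ makes $(f,v)$ admissible, $k$ is locally Lipschitz, and \cite[Thm.~2]{SP} applies.

\begin{proposition}\label{prop:bad}
For every constant $b\in(0,1)$ there is a $\delta_b\in(0,\frac18]$ with the following property. If $\Gamma\le\delta_b\mu^2$ and $w=0$, then every solution of \eqref{eq:plant} under \eqref{eq:pacer} and \eqref{eq:bad} with $p(0)=\eta(0)=\zeta(0)=0$ and $|q(0)|$ sufficiently large is unbounded.
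\end{proposition}

\begin{proof}
We 1) find an energy that the rejection loop feeds, 2) estimate its growth over one period of the spring, and 3) iterate.

1) Here $\theta<0$, $z=\zeta$ and $\ddot q+bq=b(r-\psi)$. Put
\begin{equation*}
 \xi:=y-\theta p,\qquad \mathcal R:=(q^2+p^2/b)^{1/2},\qquad H:=\frac{\mathcal R^2}2-\frac{\xi^2}{2|\theta|}.
\end{equation*}
Direct differentiation gives $\dot\xi=r$, $\mathcal R\dot{\mathcal R}=p(r-\psi)$ and
\begin{equation}
 \dot H=-p\psi+\bigl(\mu|y|^{3/2}-yz\bigr)/|\theta|.
 \label{eq:H}
\end{equation}
Since $|\psi|\le2|p|$, solutions exist for all time.

2) Let $\tau:=2\pi/\sqrt b$, $I:=[t_0,t_0+\tau]$ and $R:=\mathcal R(t_0)$. Assume that $H(t_0)>0$ and
\begin{equation}
 |z|\le\epsilon\mu\sqrt R\quad\text{on }I,
 \label{eq:zsmall}
\end{equation}
where $\epsilon=\epsilon(b)$ is fixed below. The estimates that follow are for $R\to\infty$ with $b$ and $\mu$ fixed.

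From $H(t_0)>0$ we get $|\xi(t_0)|\le\sqrt{|\theta|}\,R$. Moreover, $\dot{\mathcal R}\le|r|$, $|\dot\xi|=|r|$ and $|r|\le|z|+\mu(|\xi|+|\theta|\mathcal R)^{1/2}$. Hence $\mathcal R+|\xi|=O(R)$ and $r=O(\sqrt R)$ on $I$.

As long as $\mathcal R\ge R/2$, points of the strip $|q+p|\le1$ have $|q|\ge cR$, and there
\begin{equation*}
 \sgn(q)\,\tfrac d{dt}(q+p)\le-(1-b)|q|+O(\sqrt R).
\end{equation*}
Each passage through the strip therefore lasts $O(1/R)$. Its direction is fixed by the sign of $q$, so consecutive passages have opposite signs of $q$. As $|p|=O(R)$, there are $O(1)$ passages in $I$. Outside the strip $|\psi|\le1$, so $\int|\psi|\,dt=O(1)$. Then $|\dot{\mathcal R}|\le|r|+|\psi|$ gives $\mathcal R=R+O(\sqrt R)$, and $\mathcal R\ge R/2$ indeed holds on all of $I$.

Variation of constants now gives, for some phase $\varphi$,
\begin{equation*}
 y=RY+O(\sqrt R),\qquad Y(t):=\xi(t_0)/R+\theta\sqrt b\cos(\sqrt b\,t+\varphi).
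\end{equation*}
By compactness, $\int_I|Y|^{3/2}\ge c_1$ and $\int_I|Y|\le c_2$, with $c_1,c_2>0$ depending only on $b$. Since $\int_I|p\psi|=O(R)$, \eqref{eq:H} yields
\begin{equation*}
 |\theta|\,\bigl[H(t_0+\tau)-H(t_0)\bigr]\ge\mu R^{3/2}\bigl(c_1-\epsilon c_2+o(1)\bigr).
\end{equation*}
Take $\epsilon:=c_1/(4c_2)$ and $c_3:=c_1/(2|\theta|)$, and note that $R^2\ge H(t_0)$. If $H(t_0)$ is large, $H$ grows over $I$ by at least $c_3\mu H(t_0)^{3/4}$. Hence $H^{1/4}$ grows by at least $c_3\mu/5$.

3) Let $\delta_b:=\min\{\frac18,\epsilon c_3/(5\tau)\}$, and let $H(0)=q(0)^2/2$ be large. Suppose that $H(n\tau)\ge H(0)$ and $H(n\tau)^{1/4}\ge(n+1)c_3\mu/5$, as is the case for $n=0$. On $[n\tau,(n+1)\tau]$,
\begin{equation*}
 |z|\le(n+1)\Gamma\tau\le\epsilon\mu H(n\tau)^{1/4},
\end{equation*}
so \eqref{eq:zsmall} holds and 2) carries both inequalities to $n+1$. Thus $\mathcal R(n\tau)\to\infty$.
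\end{proof}

The ratio $\Gamma/\mu^2$ does not change with $L$. Raising $L$ thus enlarges the region of attraction, as \cite{SP} guarantees, but never removes the divergent solutions. Since $b$ may be arbitrarily close to one, the hypothesis on the static loop in Theorem~\ref{thm:global} cannot be omitted, and \cite[Thm.~2]{SP} has no global version under its own hypotheses, even without a load.

\section{Discussion and related work}\label{sec:disc}

The link between optimality, the return difference and the gain margin $(\frac12,\infty)$ is classical \cite{Kalman,MA,SJK}, as is the use of closed cycles to test dissipativity \cite{Willems}. For a linear spring, \eqref{eq:lin} reduces to Kalman's condition for the double integrator. For linear disturbance observers, it is also well known that the observer contributes its own factor to the sensitivity \cite{Chen}. Step i) of Theorem~\ref{thm:pacer} is a nonlinear form of this fact. Inverse optimal design usually constructs a controller from a Lyapunov function, often with a state-dependent input penalty; see \cite{SJK} and, recently, \cite{Hom,KB}. Here the controller is given and the penalty is fixed. What is new, to our knowledge, are the exact conditions \eqref{eq:test}, $\alpha\ge\frac23$ and \eqref{eq:gain}, and the global results that follow from them.

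For the super-twisting algorithm, Lyapunov functions with the three terms of \eqref{eq:S2} go back to the generalized forms of Sanchez and Moreno \cite{SM}, whose construction has recently been automated \cite{ZMH}. Those works certify stability. The coefficients in \eqref{eq:S2} are instead dictated by \eqref{eq:HJ}, and they cover the whole range of optimal gains. Seeber and Horn \cite{SH} prove stability for $\Gamma>D$ and $\mu>\sqrt{\Gamma+D}$, so optimality costs a factor of two in $\mu$ relative to their condition. The closest input--output analysis we know of is \cite{ZMR}, which bases tuning recommendations for a continuous super-twisting-like algorithm on computed values of a homogeneous $H_\infty$ norm.

The architecture \eqref{eq:pacer} belongs to integral sliding-mode control \cite{US}, in its super-twisting form \cite{CKB}. Under an uncertain input gain, the derivative of the control enters the perturbation. Global results for such state-dependent perturbations have relied on variable gains \cite{GMF}, or on added linear terms and sufficiently large gains \cite{CFM}. Performance recovery by high-gain observers \cite{FK} is semiglobal and approximate, and the recent funnel observer of \cite{KimB} gives global boundedness with practical recovery for linear plants. Theorems~\ref{thm:global} and~\ref{thm:replan} give global and exact results for the plain constant-gain loop, the latter at an integral gain that cannot be lowered.

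The results have limits. The load depends on time only, whereas the semiglobal theorem of \cite{SP} also covers state-dependent perturbations, other rejection pairs and scheduled gains. The elevator designs simulated there use these features, together with saturating maps, and are not covered here. Our necessary conditions concern optimality with the input penalty $U^2$. We do not claim that optimality is necessary for global stability, nor that the margin $\frac12$ or condition \eqref{eq:G2} is sharp. Sampling, noise and actuator dynamics are not treated.

\section{Conclusion}

Constant-gain super-twisting PACER is optimal at every scaling exactly when its two loops are, and the gain set $8\Gamma\le\mu^2$ and the exponent range $\alpha\ge\frac23$ of the original design are exact optimality conditions. When the static loop has a strict value function and the input gain has a lower bound above $\frac12$, the sum of the two value functions proves global stability under time-dependent loads of rate below $\Gamma$. With a constant input gain and a stiff enough linear map, the same sum shows that the integral gain needed to stay on a profile is, up to equality, also enough to reach it. Extending these conditions to general rejection pairs and to state-dependent loads remains open.

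\begingroup
\small
\begin{thebibliography}{99}
\bibitem{SP} C.~F. S\ae tre and M.~D. Pedersen, ``Profile-anchored control: Velocity shaping with exact disturbance rejection and transient-free replanning,'' arXiv:2611.26454, 2026.
\bibitem{Kalman} R.~E. Kalman, ``When is a linear control system optimal?'' \emph{J. Basic Eng.}, vol.~86, 1964.
\bibitem{MA} P.~J. Moylan and B.~D.~O. Anderson, ``Nonlinear regulator theory and an inverse optimal control problem,'' \emph{IEEE Trans. Autom. Control}, vol.~18, 1973.
\bibitem{Glaeser} G.~Glaeser, ``Racine carr\'ee d'une fonction diff\'erentiable,'' \emph{Ann. Inst. Fourier}, vol.~13, 1963.
\bibitem{Levant93} A.~Levant, ``Sliding order and sliding accuracy in sliding mode control,'' \emph{Int. J. Control}, vol.~58, 1993.
\bibitem{Levant98} A.~Levant, ``Robust exact differentiation via sliding mode technique,'' \emph{Automatica}, vol.~34, 1998.
\bibitem{SH} R.~Seeber and M.~Horn, ``Stability proof for a well-established super-twisting parameter setting,'' \emph{Automatica}, vol.~84, 2017.
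\bibitem{SJK} R.~Sepulchre, M.~Jankovi\'c, and P.~V. Kokotovi\'c, \emph{Constructive Nonlinear Control}. Springer, 1997.
\bibitem{Willems} J.~C. Willems, ``Dissipative dynamical systems, part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol.~45, 1972.
\bibitem{Chen} W.-H. Chen, J.~Yang, L.~Guo, and S.~Li, ``Disturbance-observer-based control and related methods: An overview,'' \emph{IEEE Trans. Ind. Electron.}, vol.~63, 2016.
\bibitem{Hom} ``Inverse optimal design of input-to-state stabilizing homogeneous controllers for nonlinear homogeneous systems,'' arXiv:2511.15034, 2025.
\bibitem{KB} M.~Krstic and L.~Bhan, ``Families of control-cost-parametrized inverse-optimal universal stabilizers,'' arXiv:2606.09047, 2026.
\bibitem{SM} T.~Sanchez and J.~A. Moreno, ``Design of Lyapunov functions for a class of homogeneous systems: Generalized forms approach,'' \emph{Int. J. Robust Nonlinear Control}, vol.~29, 2019.
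\bibitem{ZMH} M.~Zapf, J.~A. Moreno, and M.~Horn, ``Automatic discovery and exact certification of Lyapunov functions for homogeneous sliding-mode algorithms,'' arXiv:2612.02656, 2026.
\bibitem{ZMR} D.~Zhang, J.~A. Moreno, and J.~Reger, ``Parameter preference for the continuous super-twisting-like algorithm based on $H_\infty$ norm analysis,'' \emph{IFAC-PapersOnLine}, vol.~53, 2020.
\bibitem{US} V.~Utkin and J.~Shi, ``Integral sliding mode in systems operating under uncertainty conditions,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1996.
\bibitem{CKB} A.~Chalanga, S.~Kamal, and B.~Bandyopadhyay, ``Continuous integral sliding mode control: A chattering free approach,'' in \emph{Proc. IEEE Int. Symp. Industrial Electronics}, 2013.
\bibitem{GMF} T.~Gonzalez, J.~A. Moreno, and L.~Fridman, ``Variable gain super-twisting sliding mode control,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.
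\bibitem{CFM} I.~Castillo, L.~Fridman, and J.~A. Moreno, ``Super-twisting algorithm in presence of time and state dependent perturbations,'' \emph{Int. J. Control}, vol.~91, 2018.
\bibitem{FK} L.~B. Freidovich and H.~K. Khalil, ``Performance recovery of feedback-linearization-based designs,'' \emph{IEEE Trans. Autom. Control}, vol.~53, 2008.
\bibitem{KimB} H.~Kim and T.~Berger, ``Funnel-precompensated disturbance observer for uncertain minimum-phase SISO linear systems of arbitrary relative degree,'' arXiv:2610.28842, 2026.
\end{thebibliography}
\endgroup
\end{document}
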